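# Batch Normalization Provably Learns the Data Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Batch normalization (BN) has been called an unsupervised learning rule because it moves each neuron's hyperplane through the center of gravity of the neuron's inputs. We determine what this rule learns. In a three-layer ReLU network with random, untrained weights, the BN statistics determine the whole data distribution in Wasserstein distance. For $D$-dimensional data that are not concentrated near a line, about $nD$ last-layer means are as informative, up to logarithmic factors, as the best $k$-means summary with $n$ centers. No cluster structure, separation or smoothness is assumed. For polynomially wide layers, we give a polynomial-time algorithm that reconstructs the distribution to this accuracy from the weights and the BN statistics alone. Two layers do not suffice at any width, and no continuous summary can use substantially fewer numbers.

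**Keywords:** Batch normalization, unsupervised learning, Wasserstein distance, data reconstruction

## 1. Introduction

Batch normalization (BN) equips each neuron of a deep network with a mean and a variance that are computed without labels or gradients (Ioffe and Szegedy, 2015). Balestriero and Baraniuk (2022) and Riedi, Balestriero and Baraniuk (cited as RBB) proposed to read this computation as an unsupervised learning rule. RBB prove that a random hyperplane through the center of gravity is likely to separate two tight, low-dimensional clusters. Qi et al. (2026) study how BN refines the linear regions near the data. These results show that BN reacts to the data, but they do not say how much of the data it learns.

In this paper, we prove that BN learns the distribution itself. Let $P$ be a distribution on the unit ball $\mathbb B\subset\mathbb R^{D_0}$, for instance the uniform distribution on a mini-batch. Starting from $z_0=x$, neuron $k$ of layer $\ell$ computes

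$$z_\ell[k]=a\Big(\frac{w_{\ell,k}^\top z_{\ell-1}-\mu_{\ell,k}}{b_{\ell,k}}\Big),\qquad k=1,\dots,D_\ell, \tag{1}$$

where $a(h)=\max(h,0)$. With $g_\ell=\mathbb E_P z_\ell$, the *BN statistics* are

$$\mu_{\ell,k}=w_{\ell,k}^\top g_{\ell-1},\qquad b_{\ell,k}^2=\operatorname{var}_P(w_{\ell,k}^\top z_{\ell-1})+\varepsilon_0 . \tag{2}$$

Here $\varepsilon_0\in[0,1]$ is the usual regularizer. As in RBB, there is no learned shift or gain.

We measure accuracy by the 1-Wasserstein distance $\mathcal W$. Our benchmark is the optimal $k$-means error with $n$ centers,

$$e_n(P)=\min_{|S|\le n}\big(\mathbb E_P\operatorname{dist}(x,S)^2\big)^{1/2}.$$

It vanishes for a mini-batch of $n$ points. It is $O(n^{-1/K})$ for data on a compact $K$-dimensional manifold, whatever the ambient dimension. Below, $\Lambda$ is polylogarithmic in the width when $\varepsilon_0>0$ is fixed and the data stay a fixed mean distance away from every line (see Section 2).

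**Main result: Three random layers learn the distribution.** Take Gaussian weights, $D_1$ proportional to $D_0$, and $D_3\ge\Lambda nD_1$. With high probability, *every* distribution $Q$ on $\mathbb B$ with the same BN statistics as $P$ satisfies

$$\mathcal W(P,Q)\le\Lambda\Big(e_n(P)+\frac{nD_1}{D_2}\Big).$$

The bound is stable when the statistics match only approximately (Theorem 4).

The distribution can also be extracted efficiently. For widths polynomial in $n$, $D_0$ and $1/\varepsilon$, a polynomial-time algorithm turns the weights and the BN statistics into a distribution $Q$ with $\mathcal W(P,Q)\le\Lambda(e_n(P)+\varepsilon)$ (Theorem 9).

**Bonus result: Optimal depth and memory.** Two distributions at distance at least $1/4$ can have identical statistics in the first two layers, for all widths and all weights. With three layers, $M\ge D_1^2$ numbers' worth of statistics determine $K$-dimensional data to accuracy $(D_0/M)^{1/K}$, up to $\Lambda$. No continuous summary of that size does better (Theorem 5).

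**Earlier work.** Matching BN statistics is a standard way to synthesize data from a network (Yin et al., 2020; Haroush et al., 2020), and BN has been linked to privacy risk (Doan et al., 2026). We know of no earlier theorem that matching these statistics recovers the data distribution. The reconstruction guarantee of Wang et al. (2023) uses gradients.

The closest theory concerns sketches designed for the purpose. Random Fourier sketches of size $n^2D_0$, up to logarithms, handle separated clusters (Gribonval et al., 2021; Belhadji and Gribonval, 2024). Other linear sketches compete with the best $n$-point approximation in $\mathcal W$ (Indyk and Price, 2011; Backurs et al., 2015). Vayer and Gribonval (2023) study when kernel distances control $\mathcal W$. In our setting the features cannot be designed: they are the neurons (1), and all hyperplanes of a layer pass through one data-dependent point.

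Our decoder uses the iterated tensor projections of Liu and Li (2022) and Diakonikolas and Kane (2024). For the related problem of learning a positive sum of $n$ ReLUs, the latter obtain time $\mathrm{poly}(D_0,n)\,2^{\mathrm{poly}(1/\varepsilon)}$. We avoid the exponential factor by zooming in on the data one scale at a time.

## 2. Background: Setting and Gaussian Tools

The weights are independent centered Gaussians, with variance $1$ in layer 1 and $1/D_{\ell-1}$ in layers $\ell=2,3$. We write $W_\ell$ for the weight matrices and assume $D_1\le D_2$. Two parameters measure degeneracy:

$$\tau=\min_{\text{lines } l\,\ni\, g_0}\mathbb E_P\operatorname{dist}(x,l),\qquad \kappa=\max_{\ell\le2,\;k}\ \max(b_{\ell,k},1/b_{\ell,k}).$$

We assume $\tau>0$ and put $L=\log D_2$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write

$$\Lambda=(2\kappa L/\tau)^C,$$

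and $A\lesssim B$ means $A\le\Lambda B$ for some value of the exponent.

Given the previous layers, each variance in (2) is a Gaussian quadratic form with mean at most 1. Hence, for $\varepsilon_0>0$, we have $\kappa^2\le\max(1/\varepsilon_0,CL)$ with probability at least $1-1/D_2$. Our results also hold for $\varepsilon_0=0$, with the realized value of $\kappa$.

**Some facts.** Below, $w$ and $Z$ are independent standard Gaussian vectors.

(A) *Hermite calculus* (Janson, 1997). Let $\hat a_j=\mathbb E[a(\xi)\mathrm{He}_j(\xi)]$ for $\xi\sim N(0,1)$. Then $\hat a_0=1/\sqrt{2\pi}$, and $|\hat a_j|=(j-3)!!/\sqrt{2\pi}$ for even $j\ge2$. So $\hat a_j^2\ge c\,j!\,(j+1)^{-5/2}$ for even $j$. For unit vectors $\theta,\theta'$,
$$\mathbb E[a(w^\top\theta)a(w^\top\theta')]=\sum_j\frac{\hat a_j^2}{j!}\langle\theta,\theta'\rangle^j .$$
Call $\Phi(\theta)=\langle A,\theta^{\otimes j}\rangle$ a *unit form* if the tensor $A$ has Euclidean norm at most 1. Its Wick polynomial $\Phi^\circ(w)=\mathbb E_Z\Phi(w+\mathrm iZ)$ satisfies
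$$\mathbb E[a(w^\top\theta)\Phi^\circ(w)]=\hat a_j\Phi(\theta),\qquad \mathbb E\,\Phi^\circ(w)^2\le j!,\qquad \mathbb E|\Phi(w+\mathrm iZ)|^2\le2^jj! .$$
A polynomial $X$ of degree at most $j$ in $(w,Z)$ satisfies $\mathbb E[w[k]^2X^2]\le4(j+1)\mathbb EX^2$.

(B) *Uniform frequencies* (Boucheron et al., 2005). Let $p$ be the probability of a set and $\hat p$ its frequency among $m$ independent samples. Over a class of VC dimension $V$, we have $|p-\hat p|\le C\sqrt{V/m}+t$ with probability at least $1-\exp(-2mt^2)$. Suppose instead that the class cuts at most $\exp(V)$ subsets out of any $2m$ points. Then, with probability at least $1-m^{-2}$, each of $p,\hat p$ is at most twice the other plus $C(V+\log m)/m$, throughout the class.

(C) *Gaussian matrices* (Gordon, 1988; Vershynin, 2018). Let $\Gamma$ be a standard Gaussian $m\times m'$ matrix and $\mathcal T$ a closed set of unit vectors. Each of the following holds with probability at least $1-\exp(-t^2/2)$:
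$$\|\Gamma\|\le\sqrt m+\sqrt{m'}+t,\qquad \min_{\xi\in \mathcal T}\|\Gamma\xi\|\ge\sqrt{m-1}-\mathbb E\max_{\xi\in \mathcal T}Z^\top\xi-t .$$

(D) *Separation* (see the proof of Lemma 1 in RBB). The hyperplane $w^\perp$ separates two vectors with probability equal to their angle divided by $\pi$.

## 3. Three Layers: BN Identification Properties

**The data as seen from the center of gravity.** All hyperplanes of layer 2 pass through $g_1$. We therefore describe an input by

$$u(x)=\frac{z_1(x)-g_1}{\sqrt{D_1}},\qquad r(x)=\|u(x)\|,\qquad\theta(x)=\frac{u(x)}{r(x)} .$$

For unit vectors let $d(\theta,\theta')=(1-\langle\theta,\theta'\rangle^2)^{1/2}$, a metric on the lines they span. We abbreviate $d(x,x')=d(\theta(x),\theta(x'))$. The first lemma says that the line from $g_1$ to $z_1(x)$ identifies $x$.

**Lemma 1** *Let $D_1\ge CD_0/\tau^2$. With probability at least $1-2\exp(-c\tau^2D_1)$, we have $\|W_1\|\le3\sqrt{D_1}$, the map $u$ is $3\kappa$-Lipschitz, and for all $x,x'\in\mathbb B$*
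$$1\lesssim r(x)\lesssim1,\qquad\|x-x'\|\lesssim d(x,x')\lesssim\|x-x'\| .$$

**Proof** Fact (C) bounds $\|W_1\|$ and hence the Lipschitz constant. Since $\mathbb E_Pu=0$, it follows that $r\le6\kappa$.

Put $y=x-g_0$, $y'=x'-g_0$ and $H(w)=\mathbb E_{X\sim P}|w^\top(X-g_0)|$. For $t\in\mathbb R$ let $\alpha=1-t$ and $\beta=y-ty'$. Since $2a(h)=h+|h|$, coordinate $k$ of $u(x)-tu(x')$ equals $f(w_{1,k})/(2b_{1,k}\sqrt{D_1})$, where
$$f(w)=w^\top\beta+|w^\top y|-t|w^\top y'|-\alpha H(w).$$
We claim that
$$\Pr\big[|f(w)|\ge c\tau^{3/2}(|\alpha|+\|\beta\|)\big]\ge c\tau. \tag{3}$$
Let $c_1$ be a small constant. If $\|\beta\|\ge c_1\tau^{3/2}|\alpha|$, then (3) follows from $f(w)-f(-w)=2w^\top\beta$.

Otherwise, write $w=\xi\hat y+w'$, where $\hat y$ is a unit vector along $y$ and $w'\perp\hat y$. Since $ty'=y-\beta$, there is a real $\lambda$ such that $f(w)/\alpha$ is within $2|w^\top\beta|/|\alpha|$ of $\lambda|\xi|-H(w)$.

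Let $\tau'\ge\tau$ be the mean distance of the data from the line $g_0+\mathbb R\hat y$. Then $H(w')$ has mean $\sqrt{2/\pi}\,\tau'$ and second moment at most $\tau'^2$. By the Paley–Zygmund inequality, $H_0:=H(w')\ge\tau/3$ with probability at least $1/(2\pi)$.

Fix such a $w'$. As $H$ is 1-Lipschitz, $|H(w)-H_0|\le H_0/10$ for $\xi\in[0,\tau/30]$. At most $4/7$ of this interval satisfies $0.6H_0<\lambda\xi<1.4H_0$. On the rest, $|\lambda\xi-H(w)|\ge\tau/10$. This last inequality therefore has probability at least $c\tau$. By Chebyshev's inequality, $2|w^\top\beta|/|\alpha|$ exceeds $\tau/20$ with probability at most $1600c_1^2\tau$. This proves (3).

The events in (3) are Boolean combinations of a bounded number of affine inequalities in $(w,H(w))$. They form a class of VC dimension at most $CD_0$. By (B), each contains at least $c\tau D_1$ of the $w_{1,k}$. Thus, for all $x,x',t$,
$$\|u(x)-tu(x')\|\gtrsim|1-t|+\|y-ty'\|\ge\|x-x'\|/2 .$$
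Taking $t=0$ bounds $r$ from below. Finally, $d(x,x')=\min_t\|u(x)-tu(x')\|/r(x)$. ■

From now on we condition on the conclusion of Lemma 1.

**From neuron means to transport.** For a signed measure $\nu$ on $\mathbb B$, put
$$G_\nu(w)=\int a(w^\top u(x))\,d\nu(x),$$
and let $\|G_\nu\|$ be its Gaussian $L^2$ norm. The vectors $w_k:=\sqrt{D_1}\,w_{2,k}$ are standard Gaussian, and
$$b_{2,k}\,g_2[k]=G_P(w_k). \tag{4}$$

We compare distributions through kernel covariance operators (see, e.g., Bach, 2023). Let $\psi(x)=\theta(x)\theta(x)^\top$, viewed as a Euclidean vector, so that $\|\psi(x)-\psi(x')\|^2=2d(x,x')^2$. For $s>0$ let $\phi_{s,x}\in L^2$ be the square root of the density of $\psi(x)+sZ$. Then
$$\langle\phi_{s,x},\phi_{s,x'}\rangle=\exp\big(-d(x,x')^2/4s^2\big). \tag{5}$$
Define the operator
$$T_s(\nu)=\int r(x)\,\phi_{s,x}\otimes\phi_{s,x}\,d\nu(x).$$
We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms.

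Fix a nonempty set $S\subset\mathbb B$ with $|S|\le D_2$, and put $\rho(x)=\min_{x'\in S}d(x,x')$. Fix also a power of two $\delta\in[1/(2D_2),1]$. Sums over $s$ run over $1,\frac12,\dots,\delta$, and so have $\lesssim1$ terms.

Let $\Pi_s$ project onto the eigenvectors of $\Sigma=\sum_{x\in S}\phi_{s,x}\otimes\phi_{s,x}$ with eigenvalue at least $\delta^2$. Its rank is at most $|S|$, and
$$\|(I-\Pi_s)\phi_{s,x}\|\le\delta+\rho(x)/s,\qquad\|\Pi_s\phi_{s,x}\|^2\le\tfrac12\ \text{ if }\rho(x)\ge Cs\sqrt L. \tag{6}$$
The first bound holds on $S$ because $\phi_{s,x}\otimes\phi_{s,x}\preceq\Sigma$, and it extends to all $x$ by (5). The second follows from $\Pi_s\preceq\Sigma/\delta^2$ and (5).

**Lemma 2** *Let $Q$ be a distribution on $\mathbb B$ and $\nu=P-Q$. Then*
$$\mathcal W(P,Q)\lesssim\sum_s s\,\|T_s(\nu)\|_1+\int\rho\,d(P+Q)+\delta, \tag{7}$$
$$\mathcal W(P,Q)^{3/2}+\int\rho^{3/2}dQ\lesssim\sqrt{|S|}\,\|G_\nu\|+\int\rho^{3/2}dP+\delta^{3/2}. \tag{8}$$

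**Proof** Let $f$ be 1-Lipschitz with $f(0)=0$. By Lemma 1, $F=f/r$ has supremum and $d$-Lipschitz constant $\lesssim1$. Draw $X$ from $(P+Q)/2$. Let $M$ be the density of $r\nu$ with respect to this law, evaluated at $X$. Then $|M|\lesssim1$ and $\int f\,d\nu=\mathbb E[MF(X)]$.

Let $Y_s=\psi(X)+B_{s^2}$ for an independent Brownian motion $B$, and put $M_s=\mathbb E[M\mid Y_s]$. The Markov property gives $\mathbb E[M_s\mid Y_{2s}]=M_{2s}$. Testing $T_s(\nu)$ against multiplication by a sign function gives
$$\mathbb E|M_s|=\Big\|\int r(x)\phi_{s,x}^2\,d\nu(x)\Big\|_{L^1}\le\|T_s(\nu)\|_1 .$$

Let $X_s\in S$ minimize $\|Y_s-\psi(\cdot)\|$, and let $x^*\in S$ be $d$-closest to $X$. With probability at least $1-\delta$, the component of $B_{s^2}$ along every $\psi(x)-\psi(x^*)$, $x\in S$, is at most $Cs\sqrt L$. Expanding $\|Y_s-\psi(X_s)\|^2\le\|Y_s-\psi(x^*)\|^2$ then gives
$$d(X,X_s)\le\rho(X)+Cs\sqrt L .$$
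By the martingale property,
$$\begin{aligned}\mathbb E[MF(X)]={}&\mathbb E[(M-M_\delta)(F(X)-F(X_\delta))]+\mathbb E[M_1F(X)]\\&+\sum_{s<1}\mathbb E[(M_s-M_{2s})(F(X)-F(X_{2s}))].\end{aligned}$$
The first term is $\lesssim\mathbb E\rho(X)+\delta$, and the second is $\lesssim\mathbb E|M_1|$. The summand at scale $s$ is $\lesssim s\,\mathbb E|M_s|+\mathbb E\rho(X)+\delta$. Kantorovich duality gives (7).

For (8), denote its right side by $\mathcal E$. Put $m_j=\|\int r\,\theta^{\otimes2j}d\nu\|^2$ and $\lambda=1/(2s^2)$. By (5) and (A),
$$\|T_s(\nu)\|_2^2=\sum_j\frac{\exp(-\lambda)\lambda^j}{j!}m_j,\qquad\int_{1/2}^\infty\|T_s(\nu)\|_2^2\,\frac{d\lambda}{\lambda^{5/2}}\le C\sum_j\frac{m_j}{(j+1)^{5/2}}\le C\|G_\nu\|^2 .$$
So for each $s\le1$ there is $s'\in[s/2,s]$ with $\|T_{s'}(\nu)\|_2\le Cs^{-3/2}\|G_\nu\|$. Also $|\operatorname{tr}T_{s'}(\nu)|=\sqrt{m_0}\le C\|G_\nu\|$.

The $|S|$ largest positive eigenvalues of $T_{s'}(\nu)$ sum to at most $\sqrt{|S|}\,\|T_{s'}(\nu)\|_2$. Since $T_{s'}(\nu)\preceq T_{s'}(P)$, the remaining positive eigenvalues sum to at most
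$$\operatorname{tr}\big[(I-\Pi_{s'})T_{s'}(P)\big]\lesssim\delta^2+\int\min(1,\rho^2/s^2)\,dP\le s^{-3/2}\mathcal E. \tag{9}$$
Together with the bound on the trace, this gives $\|T_{s'}(\nu)\|_1\lesssim s^{-3/2}\mathcal E$.

Gaussian kernels multiply. So for $s'<s$, the family $\phi_{s',x}$ is isometric to $\phi_{s,x}\otimes\phi_{s'',x}$, where $s'^{-2}=s^{-2}+s''^{-2}$. Hence $T_s(\nu)$ is a partial trace of $T_{s'}(\nu)$, and
$$\|T_s(\nu)\|_1\lesssim\min(1,s^{-3/2}\mathcal E).$$

Next, (6) and the estimate (9) at scale $s$ give
$$Q[\rho\ge Cs\sqrt L]\lesssim\operatorname{tr}[(I-\Pi_s)T_s(Q)]\le\operatorname{tr}[(I-\Pi_s)T_s(P)]+\|T_s(\nu)\|_1\lesssim s^{-3/2}\mathcal E .$$
Summing over scales yields $\int\rho^{3/2}dQ\lesssim\mathcal E$. Every term on the right of (7) is now $\lesssim\mathcal E^{2/3}$. ■

**Finitely many neurons.** Pass a distribution $Q$ through the network, keeping the statistics of $P$ frozen. Its mismatch with the stored means of layer 3 is
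$$\Delta(Q)^2=\frac1{D_3}\sum_{k=1}^{D_3}\big(\mathbb E_Q\,w_{3,k}^\top z_2-\mu_{3,k}\big)^2 .$$
If $Q$ generates the same BN statistics as $P$, then it generates the same network, and $\Delta(Q)=0$. For each $n$, fix a set $S_n\subset\mathbb B$ attaining $e_n(P)$.

**Lemma 3** *With probability at least $1-C/D_2-C\exp(-cD_1)$, the following holds for all $Q$ and all $n\le cD_3/D_1$, with $S=S_n$:*
$$\|G_{P-Q}\|\lesssim\Delta(Q)+\mathcal W(P,Q)\sqrt{\frac{D_1}{D_2}}+\sqrt{\frac{D_1}{D_3}}\bigg(\int\rho^{3/2}d(P+Q)+\Big(\frac{D_1}{D_2}\Big)^{3/2}\bigg).$$

The proof is in Appendix A. The exponent $3/2$ is the same as in (8), which is what allows the two lemmas to be combined without loss.

**Theorem 4 [BN identifies the distribution]** *Let $D_1\ge CD_0/\tau^2$. With probability at least $1-C\exp(-c\tau^2D_1)-C/D_2$, every $n\ge1$ with $\Lambda nD_1\le D_3$ and every distribution $Q$ on $\mathbb B$ satisfy*
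$$\mathcal W(P,Q)\le\Lambda\Big(e_n(P)+\frac{nD_1}{D_2}+\big(n\,\Delta(Q)^2\big)^{1/3}\Big). \tag{10}$$

Since (10) holds for all $Q$ at once, it covers any synthetic data set fitted to the stored means, however it was found.

Suppose that $e_n(P)\le Cn^{-1/K}$ for all $n$, with $K\ge1$. Take $D_1=\lceil CD_0/\tau^2\rceil$ and $D_2=D_3^2$. Then $\Delta(Q)=0$ implies
$$\mathcal W(P,Q)\lesssim(D_0/D_3)^{1/K}. \tag{11}$$
The statistics of the first two layers are functions of the means and covariances of $z_0$ and $z_1$, however wide layer 2 is. So (11) uses only $M=D_3+O(D_1^2)$ numbers that depend on the data.

**Proof** We may assume $nD_1\le D_2$, since otherwise (10) is trivial. Apply (8) with $S=S_n$ and $\delta\le1/D_2$, and insert Lemma 3. On the right, $\int\rho^{3/2}dQ$ has coefficient $\lesssim\sqrt{nD_1/D_3}$. This coefficient is at most 1 if the exponent in the hypothesis $\Lambda nD_1\le D_3$ is large enough, so the term cancels. By Lemma 1, $\int\rho^{3/2}dP\lesssim e_n(P)^{3/2}$. Thus
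$$\mathcal W^{3/2}\lesssim\sqrt n\,\Delta(Q)+e_n(P)^{3/2}+(D_1/D_2)^{3/2}+\mathcal W\sqrt{nD_1/D_2}.$$
Comparing the left side with the largest term on the right gives (10). ■

**Limits on depth and memory.**

**Theorem 5 [Optimality]** *Let $D_0\ge2$.*

*(i) There are distributions $P,P'$, each on at most eight points and with $\tau\ge3/16$, such that $\mathcal W(P,P')\ge1/4$ and their BN statistics in layers 1 and 2 agree for all widths and weights.*

*(ii) Let $c_1,\dots,c_n\in\frac12\mathbb B$ have mutual distances at least $4h$. Consider any continuous map $\mathbb B^n\to\mathbb R^M$ with $M<\lfloor n/2\rfloor D_0$. It takes the same value on two data sets whose $i$-th points lie within $h$ of $c_i$ and whose empirical distributions are at distance $\mathcal W\ge h$.*

In (ii), spread the $c_i$ evenly over a $K$-dimensional disc, with $K\ge2$ and $n$ large. Then $h$ is of order $n^{-1/K}$. Both data sets have $\tau\ge c$ and $e_j\le Cj^{-1/K}$ for all $j$. Any continuous summary of size $M$ therefore incurs an error of order $(D_0/M)^{1/K}$. This matches (11) when $D_3\ge D_1^2$.

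**Proof** (i) Let $\omega$ be uniform on two coordinate vectors and their negatives. Independently, let $R=1/4$ with probability $3/4$, and $R=3/4$ otherwise. Let $P$ and $P'$ be the laws of $R\omega$ and $(3/4-R)\omega$. The two radii have the same mean $3/8$ and the same variance, and their possible values differ by at least $1/4$. This gives the bounds on $\tau$ and $\mathcal W$. Since $g_0=0$, both $z_0$ and $z_1$ are positively homogeneous in $x$. Their first and second moments therefore agree under $P$ and $P'$.

(ii) We use the Borsuk–Ulam theorem, as in DeVore et al. (1989). Consider the unit sphere in the space of $\mathbb R^{D_0}$-valued polynomials $f$ of degree less than $\lfloor n/2\rfloor$. It has dimension at least $M$. Each $f$ is nonzero at more than half of the points $1,\dots,n$. By compactness there is $t>0$ such that, for each $f$, at least half of these values have norm at least $t$. Put
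$$x_i=c_i+h\,\frac{f(i)}{\max(\|f(i)\|,t)} .$$
Some pair $f,-f$ gives the same summary. Matching equal indices is optimal, and it moves at least half of the points by $2h$. ■

## 4. Three Layers: Decoding in Polynomial Time

Fix $n\ge1$ and $0<\varepsilon\le1/2$, and assume
$$D_1\ge CD_0/(\tau\varepsilon)^2,\qquad D_3\ge D_2\ge(nD_1/\varepsilon)^C. \tag{12}$$
Unless stated otherwise, "polynomial" refers to $nD_1/\varepsilon$. We count real arithmetic operations and treat symmetric eigenproblems as solved exactly.

The weight matrices have full column rank almost surely, so the stored means give $g_0,g_1,g_2$. The decoder thus knows the map $u$ and, by (4), the numbers $G_P(w_k)$.

Let $\bar P$ be the image of the measure $rP$ under $\theta$. Each $z_1[k]$ has variance at most 1, so $\bar P$ has mass at most 1. Moreover, $G_P(w)=\int a(w^\top\theta)\,d\bar P(\theta)$.

**Reading moments.** For a unit vector $\omega$ and an integer $m\ge1$, define the *lens*
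$$v_{\omega,m}(\theta)=\beta_m\langle\theta,\omega\rangle^m\,\theta_\perp,\qquad\beta_m^2=\frac{(m+1)^{m+1}}{m^m}\le3(m+1),$$
where $\theta_\perp$ is the projection of $\theta$ onto $\omega^\perp$. On the sphere, the lens has norm at most 1, with equality when $d(\theta,\omega)=(m+1)^{-1/2}$. Differentiation shows that it is $C\sqrt m$-Lipschitz. We also count $v(\theta)=\theta$ as a lens, with $m=0$.

**Lemma 6** *Each integral below can be estimated to accuracy $t$, with failure probability at most $t$, from a block of second-layer neurons:*

*(a) $\int\langle\theta,\omega\rangle^{2i}\langle\theta,\omega'\rangle^{2j}d\bar P$ for unit vectors $\omega,\omega'$, from $\mathrm{poly}(i,j,D_1,1/t)$ neurons;*

*(b) $\int F(v(\theta))\,d\bar P$ for a lens $v$ and a unit form $F$ of even degree $q$, from $\mathrm{poly}(2^q,m,D_1,1/t)$ neurons.*

*The time is polynomial in the same quantities, apart from one evaluation of $F$ at a complex point per neuron.*

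**Proof** The integrand is a homogeneous polynomial $\Phi$ of some even degree $N$. Suppose that $X$ is a polynomial of degree at most $N$ in $(w,Z)$ with $\mathbb E_ZX=\Phi^\circ(w)$. By (A), $G_P(w)X/\hat a_N$ is an unbiased estimator. Since $|G_P(w)|\le\|w\|$, its variance is at most $CD_1(N+1)^{7/2}\,\mathbb EX^2/N!$.

In (a), take $X=\Phi^\circ(w)$. This is an explicit polynomial in two coordinates of $w$, and $\mathbb EX^2\le N!$.

In (b) with $m=0$, take $X=\operatorname{Re}F(w+\mathrm iZ)$. For $m\ge1$ we have $N=(m+1)q$, and we take
$$X=\beta_m^q\,\mathrm{He}_{mq}(w^\top\omega)\operatorname{Re}F(w_\perp+\mathrm iZ_\perp).$$
Then $\mathbb EX^2\le\beta_m^{2q}(mq)!\,2^qq!\le6^qN!$, because $\binom Nq\ge(m+1)^q$. Average over the block and apply Chebyshev's inequality. ■

We will make polynomially many queries, all with $q=O(\log(n/\varepsilon))$ and with polynomial $i,j,m,1/t$. Each uses a fresh block of neurons, so it may depend on earlier answers. By (12) there are enough neurons for all answers to be accurate with probability $0.99$. We assume below that they are.

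**Finding a heavy direction.** Put $p=\varepsilon/n$. The next lemma combines the iterated projections credited in the introduction with a random Gaussian contraction, a standard step in tensor decomposition (e.g., Ma et al., 2016).

**Lemma 7** *Fix a constant $\gamma\in(0,1/100)$ and a lens $v$ with polynomial $m$. In polynomial time one can compute a list of unit vectors with the following property. For any fixed unit vector $\eta$ with*
$$\bar P\big[\langle\eta,v\rangle^2\ge1-\gamma\big]\ge p,$$
*the list contains a vector within $6\sqrt\gamma$ of $\eta$, with probability at least $1-p/1000$.*

**Proof** Constants in this proof may depend on $\gamma$. Let $U$ be the space in which $v$ takes values. For a tensor $A$ of order $i$, write $g_A=\langle A,v^{\otimes i}\rangle$. All integrals are against $\bar P$. Set
$$j=\Big\lceil\frac1{3\gamma}\log\frac1{\gamma p}\Big\rceil,\qquad\sigma=\gamma p(1-\gamma)^j,\qquad\lambda=\frac{\sigma^2}{10^4j}.$$
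Then $\sigma\ge p^C$ and $(1-4\gamma)^j\le\sigma$.

We first build small spaces of tensors. Let $V_0=\mathbb R$. Given $V_{i-1}$, estimate the quadratic form $A\mapsto\int g_A^2$ on $V_{i-1}\otimes U$ to within $\lambda$ in operator norm. Let $V_i$ be spanned by the eigenvectors of the estimate with eigenvalue at least $2\lambda$. The true form has trace at most 1, so $\dim V_i\le1/\lambda$. Basis tensors are stored through their coordinates in $V_{i-1}\otimes U$, so their forms can be evaluated recursively at complex points. All matrix entries are therefore queries of type (b).

Let $N_i$ be the orthogonal complement of $V_i$ in $V_{i-1}\otimes U$. On $N_i$ we have $\int g_A^2\le3\lambda\|A\|^2$. Since $\|v\|\le1$, Cauchy–Schwarz gives the same bound on $N_i\otimes U^{\otimes(j-i)}$. These $j$ spaces decompose $V_j^\perp$ orthogonally, so
$$\int g_A^2\le3j\lambda\|A\|^2\qquad\text{for }A\in V_j^\perp. \tag{13}$$

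Let $B=C\sqrt{\log(1/p)}$, with $C$ large. One *trial* draws a standard Gaussian matrix $\Gamma$ on $U$ and sets
$$f=v^\top\Gamma v/B-1+6\gamma .$$
It finds the unit tensor $A\in V_j$ that maximizes the estimate of $\int fg_A^2$. It returns $\pm\eta'$, where $\eta'$ is a top eigenvector of the estimate of $\int g_A^2\,vv^\top$. Both estimates are assembled from queries of degree at most $2j+2$. Inverse-polynomial accuracy makes their errors at most $\sigma/10$ whenever $\|\Gamma\|_2\le B+1+3D_1$.

Write $\Gamma=\xi\eta\eta^\top+\Gamma'$ with $\xi=\eta^\top\Gamma\eta$. The two parts are independent, and $v^\top\Gamma'v$ is Gaussian with variance at most 1. Put
$$\zeta=|v^\top\Gamma'v|\;\mathbf 1\big[|v^\top\Gamma'v|>\gamma B\big].$$
Then $\mathbb E\int\zeta\le\exp(-\gamma^2B^2/2)$. By Markov's inequality, with probability at least $c\exp(-(B+1)^2/2)\ge p^C$ we have
$$B\le\xi\le B+1,\qquad\|\Gamma'\|_2\le3D_1,\qquad\int\zeta\le\sigma/10 .$$
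We show that such a trial succeeds. With $\alpha=\langle\eta,v\rangle^2$ and $B\ge1/\gamma$,
$$\alpha-1+4\gamma-\zeta\le f\le\alpha-1+8\gamma+\zeta. \tag{14}$$
For the tensor $\eta^{\otimes j}$ we have $g^2=\alpha^j$, and the lower bound in (14) gives
$$\int f\alpha^j\ge3\gamma p(1-\gamma)^j-(1-4\gamma)^j-\int\zeta\ge1.9\,\sigma .$$
By (13) and $|f|\le1+\zeta$, projecting $\eta^{\otimes j}$ onto $V_j$ changes this value by at most $2\sqrt{3j\lambda}+\int\zeta\le0.2\,\sigma$. The computed tensor $A$ therefore has $\int fg_A^2\ge1.5\,\sigma$. The upper bound in (14) now yields
$$\int\alpha\,g_A^2\ge(1-8\gamma)\int g_A^2+\sigma .$$
Hence $\alpha'=\langle\eta',v\rangle^2$ satisfies $\int\alpha'g_A^2\ge(1-8\gamma)\int g_A^2$. Pointwise, $\alpha+\alpha'\le1+|\langle\eta,\eta'\rangle|$. So $|\langle\eta,\eta'\rangle|\ge1-16\gamma$, and one of $\pm\eta'$ is within $6\sqrt\gamma$ of $\eta$. Repeating the trial $p^{-C}$ times proves the lemma. ■

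**Zooming in.** Lemma 7 has only constant accuracy. Lenses let us apply it at every scale without increasing $q$.

**Lemma 8** *In polynomial time one can compute a set $\mathcal A$ of unit vectors such that, with probability at least $0.98$,*
$$\int d(\theta(x),\mathcal A)\,dP\lesssim e_n(P)+\varepsilon .$$

**Proof** Call the vectors $\theta(x)$, $x\in S_n$, *targets*. Put $\gamma=10^{-6}$. Choose a small constant $R_0$ and then a small constant $c_0$. A target is *$R$-heavy* if the closed $d$-ball of radius $c_0R$ around it has $\bar P$-mass at least $p$.

For $R=R_0,R_0/2,\dots$, stopping once $R\le\varepsilon$, we build a set $\mathcal A_R$. It has at most $4/p^3$ elements and comes within $R$ of every $R$-heavy target. At each level we generate candidates that come within $R/25$ of these targets, and then prune them.

*Generating.* At level $R_0$, apply Lemma 7 to $v(\theta)=\theta$, with a sufficiently small constant in place of $\gamma$.

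At a later level $R$, keep every $\omega\in\mathcal A_{2R}$. For each such $\omega$ and each $1\le m\le(25/R)^2$, also apply Lemma 7 to $v_{\omega,m}$. For each returned $\eta'\in\omega^\perp$, add the candidate
$$\omega_m(\eta')=\frac{\sqrt m\,\omega+\eta'}{\sqrt{m+1}} .$$

Let $\theta^*$ be an $R$-heavy target. It is also $2R$-heavy, so some $\omega\in\mathcal A_{2R}$ has $s=d(\omega,\theta^*)\le2R$. If $s\le R/25$, we are done. Otherwise, write $\pm\theta^*=\sqrt{1-s^2}\,\omega+s\eta$ with $\eta\perp\omega$, and take $m+1=\lceil s^{-2}\rceil$. Then $\omega_m(\eta)$ is within $2s^3$ of $\pm\theta^*$, and the lens maps $\omega_m(\eta)$ to $\eta$.

The lens is $(C/s)$-Lipschitz and is even or odd. It therefore maps the heavy ball to within $C(c_0+R_0^2)\le\gamma/2$ of $\pm\eta$. So Lemma 7 applies, and it produces a candidate within $6\sqrt\gamma\,s+2s^3\le R/25$ of $\theta^*$. There are at most $1/p$ pairs of a target and a level, so the failure probabilities sum to at most $1/1000$.

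*Pruning.* Put $h=R/10$ and $J=\lceil h^{-2}\log(1/p)\rceil$. For each candidate $\omega$, estimate
$$\int\langle\theta,\omega\rangle^{2J}d\bar P=\int\big(1-d(\theta,\omega)^2\big)^Jd\bar P$$
to within $p^3/4$. Retain $\omega$ if the estimate is at least $3p^3/4$.

A candidate within $R/25$ of an $R$-heavy target is retained, since its integral is at least $p(1-h^2)^J\ge p^3$. Points beyond distance $3h$ contribute at most $p^9$. So every retained candidate has mass at least $p^3/4$ within distance $3h$. Let $\mathcal A_R$ be a maximal set of retained candidates with mutual distances exceeding $6h$. It has at most $4/p^3$ elements, and it comes within $6h+R/25\le R$ of every $R$-heavy target.

*Covering.* Let $\mathcal A$ consist of all the $\mathcal A_R$ and one arbitrary unit vector. For a target $\theta^*$, let $t$ be the least radius at which its closed ball has mass at least $p$, with $t=\infty$ if there is none. Then $d(\theta^*,\mathcal A)\le C(t+\varepsilon)$. This is trivial if $t>c_0R_0$, and otherwise it follows from the last level with $c_0R\ge t$.

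The open balls of these radii have total mass at most $np=\varepsilon$. A point $\theta$ outside them, with nearest target $\theta^*$, satisfies $d(\theta,\mathcal A)\le C(d(\theta,\theta^*)+\varepsilon)$. Integrate and use Lemma 1. ■

**Theorem 9 [Learning in polynomial time]** *Assume (12). There is a randomized algorithm that reads only the weights and the BN statistics, runs in time polynomial in $D_3$ and $\log\kappa$, and outputs a finitely supported distribution $Q$ on $\mathbb B$. With probability at least $0.9$ over the weights and the algorithm,*
$$\mathcal W(P,Q)\le\Lambda\big(e_n(P)+\varepsilon\big).$$

The exponents in (12) are absolute. For $K$-dimensional data we may take $n$ of order $\varepsilon^{-K}$, so the exponent of the ambient dimension does not depend on $K$. For a mini-batch of $n$ points we have $e_n(P)=0$, and the algorithm recovers the mini-batch to any prescribed accuracy.

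**Proof** We first convert the directions of Lemma 8 into inputs. Let $\mathsf D=(2/\sqrt{D_1})\,W_1^\top\operatorname{diag}(b_{1,k})$, so that $\|\mathsf D\|\le6\kappa$. For fixed $y$, the vector $(2/D_1)W_1^\top a(W_1y)$ has mean $y$ and total variance at most $CD_0\|y\|^2/D_1$. By (12) and Markov's inequality, with probability $0.99$ over $W_1$,
$$\int\chi\,dP\le\varepsilon,\qquad\text{where }\chi(x)=\|\mathsf Du(x)-(x-g_0)\| .$$

For $\omega\in\mathcal A$, take an $\varepsilon$-grid on the part of $g_0+\mathbb R\,\mathsf D\omega$ within distance 2 of $g_0$, and project it onto $\mathbb B$. Let $x_\omega$ be the resulting point that minimizes $d(\omega,\theta(\cdot))$.

For any $x\in\mathbb B$, the line contains $g_0\pm r(x)\mathsf D\omega$. So some projected grid point is within $\lesssim d(\omega,\theta(x))+\chi(x)+\varepsilon$ of $x$. By Lemma 1 and the choice of $x_\omega$, the same bound holds for $d(x,x_\omega)$. The set $S=\{x_\omega:\omega\in\mathcal A\}$ therefore satisfies
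$$\int\rho\,dP\lesssim e_n(P)+\varepsilon. \tag{15}$$

It remains to assign masses to $S$. By (12), $|S|\le D_2$. Use the notation of Lemma 2 with $\varepsilon/2<\delta\le\varepsilon$. For distributions $Q$ on $S$, consider the convex function
$$\Psi(Q)=\sum_s s\,\big\|\Pi_sT_s(P-Q)\Pi_s\big\|_1 .$$
By (5), each number $\langle\phi_{s,x},T_s(P)\phi_{s,x'}\rangle$ with $x,x'\in S$ is an average of queries of type (a). The exponents $i,j$ in this average are independent Poisson variables with mean $1/(4s^2)$, so it can be truncated at polynomial degree. The eigenvalues retained by $\Pi_s$ are at least $\delta^2$. Inverse-polynomial accuracy therefore gives $\Pi_sT_s(P)\Pi_s$ to within $\varepsilon$ in trace norm. A semidefinite program then finds $Q$ with $\Psi(Q)\le\min\Psi+C\varepsilon$.

Let $Q^*$ be obtained by moving each point of $P$ to its $d$-nearest point of $S$. By (5) and Lemma 1, $s\|T_s(P-Q^*)\|_1\lesssim\int\rho\,dP$. Hence $\min\Psi\lesssim\int\rho\,dP$. By (6), deleting the projections from $\Psi(Q)$ changes it by $\lesssim\delta+\int\rho\,dP$. Now (7) and (15) complete the proof. ■

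## 5. Conclusions

We have shown that BN is an unsupervised learning rule in the sense of distribution learning.

**What is learned.** The statistics of three random layers determine the data distribution, at a rate set by its intrinsic dimension. **The role of anchoring.** Hyperplanes through the center of gravity make the first layer homogeneous, which is why two layers fail. Centering once more turns positions into directions, which is why three layers succeed. **Efficiency.** The memory needed is optimal up to the factor $\Lambda$, and polynomially wider layers allow decoding in polynomial time. **Privacy.** The BN statistics of a sufficiently wide network reveal its mini-batch before any training step.

Our results concern fully connected layers with random weights, and we have not optimized the polynomial exponents. Trained weights, and efficient decoding at the optimal memory, remain open.

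## References

F. Bach. Information theory with kernel methods. *IEEE Trans. Inf. Theory*, 2023.

A. Backurs, P. Indyk, E. Price, I. Razenshteyn, and D. P. Woodruff. Nearly-optimal bounds for sparse recovery in generic norms, with applications to k-median sketching. arXiv:1504.01076, 2015.

R. Balestriero and R. G. Baraniuk. Batch normalization explained. arXiv:2209.14778, 2022.

A. Belhadji and R. Gribonval. Revisiting RIP guarantees for sketching operators on mixture models. *J. Mach. Learn. Res.*, 25, 2024.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probab. Stat.*, 9, 2005.

R. DeVore, R. Howard, and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.*, 63, 1989.

I. Diakonikolas and D. M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.

N. P. Doan, C. Gu, and I. Alouani. Batch normalization amplifies memorization and privacy risks. arXiv:2605.24420, 2026.

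Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

R. Gribonval, G. Blanchard, N. Keriven, and Y. Traonmilin. Statistical learning guarantees for compressive clustering and compressive mixture modeling. *Math. Stat. Learn.*, 2021.

M. Haroush, I. Hubara, E. Hoffer, and D. Soudry. The knowledge within: Methods for data-free model compression. In *CVPR*, 2020.

I. Haviv and O. Regev. The restricted isometry property of subsampled Fourier matrices. In *SODA*, 2016.

P. Indyk and E. Price. K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance. In *STOC*, 2011.

S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. In *ICML*, 2015.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

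A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

T. Ma, J. Shi, and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. In *FOCS*, 2016.

X. Qi, Y. Wei, F. Yu, F. Shen, V. Murino, and C. Beyan. Training-time batch normalization reshapes local partition geometry in piecewise-affine networks. arXiv:2605.04946, 2026.

R. Riedi, R. Balestriero, and R. Baraniuk. The provable unsupervised learning rule known as batch normalization. Manuscript.

T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *J. Mach. Learn. Res.*, 24, 2023.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

Z. Wang, J. D. Lee, and Q. Lei. Reconstructing training data from model gradient, provably. In *AISTATS*, 2023.

H. Yin et al. Dreaming to distill: Data-free knowledge transfer via DeepInversion. In *CVPR*, 2020.

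## Appendix A. Finite Widths: Proof of Lemma 3

Write $m=D_2$, $G=G_{P-Q}$ and $\xi=(\mathbb E_Pz_2-\mathbb E_Qz_2)/\sqrt m$. For a function $H$, let $\|H\|_m^2=\frac1m\sum_kH(w_k)^2$. Then
$$\|G\|_m\le\kappa\|\xi\|,\qquad\Delta(Q)=\|\Gamma\xi\|/\sqrt{D_3},$$
where $\Gamma=\sqrt m\,W_3$ is standard Gaussian.

Apply (C) to all sets of rows and take a union bound. With probability at least $1-C/m$,
$$\sum_{k\in I}(w_k^\top y)^2\le CL\,(D_1+|I|)\,\|y\|^2\qquad\text{for all index sets }I\text{ and all }y. \tag{16}$$

### A.1. Sampling by the second layer

We show that, for all $Q$,
$$\|G\|\lesssim\|G\|_m+\mathcal W(P,Q)\sqrt{D_1/m}. \tag{17}$$
The argument applies Maurey's sampling method level by level, in the manner of Haviv and Regev (2016).

Call $a(w^\top y)-a(w^\top y')$ an *atom* if $\|y-y'\|\le1$. Use an optimal coupling of $P$ and $Q$, the homogeneity of $a$, and Lemma 1. They show that $G$ is $3\kappa\,\mathcal W(P,Q)$ times an average of atoms.

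Clip each atom at $\pm B$, where $B=C\sqrt L$. The change is at most $|w^\top(y-y')|$, and it occurs only where this quantity exceeds $B$. Its Gaussian norm is at most $1/m$. By (16), it affects at most $D_1$ of the $w_k$, and its empirical norm is $\lesssim\sqrt{D_1/m}$. It therefore suffices to prove
$$\|H\|^2\lesssim\|H\|_m^2+D_1/m$$
for every average $H$ of clipped atoms.

Fix a level $t=B2^{-i}\ge1/m$, and let $q=\lceil CB^2L/t^2\rceil$. Sample $q$ clipped atoms from the average. By Hoeffding's inequality, at each $w$ their mean $H'$ differs from $H$ by more than $t/4$ with probability at most $m^{-3}$. So some outcome has $|H-H'|\le t/4$ at all the $w_k$, and also outside a set of Gaussian measure $1/m$.

The sets $\{|H'|\ge3t/4\}$ cut at most $\exp(CqD_1L)$ subsets out of $2m$ points. Indeed, the parameter space of one clipped atom splits into at most $(Cm)^{4D_1}$ cells on which its values at these points are affine in $(y,y')$. On a product of $q$ such cells, there are at most $(Cm)^{2qD_1}$ subsets.

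By (B), with probability at least $1-C/m$, all levels and all $H$ satisfy
$$\Pr_w\big[|H|\ge t\big]\le\frac2m\,\#\{k:|H(w_k)|\ge t/2\}+\frac{CqD_1L}m .$$
Multiply by $t^2$ and sum over the $O(L)$ levels. This proves (17).

### A.2. Compression by the third layer

Write $z_2(x)/\sqrt m=J_xu(x)$, where row $k$ of $J_x$ is
$$\mathbf 1[w_k^\top u(x)>0]\;w_k^\top/(b_{2,k}\sqrt m).$$
There are at most $(Cm)^{D_1}$ different matrices $J_x$. Let $V$ be the sum of the ranges of $J_x$ over $x\in S_n$, so that $\dim V\le nD_1$.

Let $x^*\in S_n$ be $d$-closest to $x$. The residual $(J_x-J_{x^*})u(x)$ is supported on the set $I$ of neurons whose hyperplanes separate $u(x)$ from $u(x^*)$. By (D), (B) and Lemma 1, with probability at least $1-C/m$ we have $|I|\lesssim m\rho(x)+D_1$ for all $x$ and $n$. For $k\in I$ we have $|w_k^\top u(x)|\le|w_k^\top(u(x)-u(x^*))|$. Hence (16) gives
$$\|(J_x-J_{x^*})u(x)\|\lesssim\rho(x)\sqrt{\rho(x)+D_1/m}\lesssim\rho(x)^{3/2}+(D_1/m)^{3/2}.$$

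Let $\mathcal U$ be the union of the unit balls in the ranges of all differences $J_x-J_{x'}$. Integrating against $P-Q$ shows that
$$\xi\in V+A\operatorname{conv}\mathcal U,\qquad A\lesssim\int\rho^{3/2}d(P+Q)+(D_1/m)^{3/2}.$$

Put $\lambda=c\sqrt{D_3/(D_1L)}$, and let $\mathcal T$ be the set of unit vectors in $V+\lambda\operatorname{conv}\mathcal U$. This set depends on neither $Q$ nor $\Gamma$. The projection of $\mathcal U$ onto $V^\perp$ lies in the unit balls of at most $(Cm)^{2D_1}$ subspaces of dimension at most $D_1$. Therefore
$$\mathbb E\max_{y\in\mathcal T}Z^\top y\le\sqrt{nD_1}+C\lambda\sqrt{D_1L}\le\sqrt{D_3}/4 .$$
By (C), $\|\Gamma y\|\ge\sqrt{D_3}/2$ on $\mathcal T$, except with probability $\exp(-cD_3)$. A union bound over $n\le cD_3/D_1$ keeps the failure probability below $C\exp(-cD_1)$.

If $\|\xi\|>A/\lambda$, then $\xi/\|\xi\|\in\mathcal T$, and so $\|\xi\|\le2\Delta(Q)$. In all cases,
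$$\|\xi\|\le2\Delta(Q)+A/\lambda .$$
Together with (17), this proves Lemma 3. ■
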